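# Power-divergence copulas in higher dimensions: A short proof by branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearse and Bondell (2025) proved that the power-divergence copulas with $\lambda=-1$ and $\lambda=-2$ exist in every dimension, and Salazar (2026) extended this to all $\lambda\le-1$. Both proofs determine the sign of every derivative of the inverse generator. This paper gives a proof that does not differentiate the inverse. The equation defining the inverse is also the equation for the Laplace transform of the total weight of a branching process, and a random vector with the required copula can then be written down directly. A second branching process, together with a finite-difference bound, settles the remaining parameters: the copula exists in dimension $d\ge3$ if and only if $\lambda\le-(d-2)/(d-1)$.

## 1 Introduction

An Archimedean copula describes the dependence among several random variables through one univariate function, its generator (Nelsen, 2006, Ch. 4). In two dimensions, convexity of the generator is enough. In higher dimensions, validity is usually decided from the signs of the derivatives of its inverse (Kimberling, 1974; McNeil and Nešlehová, 2009), which can be laborious when the inverse has no closed form.

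The *power-divergence* (PD) copulas are such a case. Pearse and Bondell (2025) built this family, indexed by a real parameter $\lambda$, from the divergences of Cressie and Read (1984). Their theory culminates in three results on dimension. There is no PD copula in $d\ge3$ dimensions when $\lambda>0$ (their Theorem 3.5). There is one in three dimensions when $-1<\lambda\le-1/2$ (their Theorem 3.6). There is one in every dimension when $\lambda\in\{-1,-2\}$ (their Theorem 3.7). We regard the last as the main theorem, and we reprove all three.

Two proofs of the main theorem precede ours. Pearse and Bondell treat $\lambda=-1$ through a complete-monotonicity theorem for the Lambert W function. They treat $\lambda=-2$ by an induction with Faà di Bruno's formula and Bell polynomials, and they conjecture the result for all $\lambda\le-1$. The closest work to ours is Salazar (2026, Theorem 4.5), who proves that conjecture. He expands the $n$-th derivative of the inverse as an $n$-fold series with terms of one sign, justifies termwise differentiation by convergence estimates, and passes to copulas through the Bernstein–Widder theorem.

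The proof given here covers all $\lambda\le-1$ with one conditioning argument and one rearrangement of the generator. It needs no derivatives of the inverse, induction, series estimates or representation theorem, and it identifies the latent variable behind the copula. The tools are classical: the branching equation for the busy period of a queue (Kendall, 1951; Takács, 1955) and the frailty construction of Marshall and Olkin (1988). Our contribution is to notice that the equation defining the inverse PD generator is a busy-period equation. To our knowledge, this observation is new, as is the exact parameter range for each $d\ge4$.

Section 2 fixes notation and recalls the branching equation. Section 3 states the results, Section 4 turns them into simulation methods, and Section 5 closes with some remarks. Complete proofs are in the Supplement, where Section S1 contains the whole proof of the main theorem.

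## 2 Background

### 2.1 The power-divergence generator

For $x\in(0,1]$, let

$$
\phi_\lambda(x)\equiv\begin{cases}\dfrac{x^{\lambda+1}-x+\lambda(1-x)}{\lambda(\lambda+1)}&\lambda\ne-1,0,\\[2mm] 1-x+x\log x&\lambda=0,\\ x-1-\log x&\lambda=-1.\end{cases}\tag{1}
$$

In all three cases, $\phi_\lambda(1)=0$ and

$$
-\phi_\lambda'(x)=\int_x^1r^{\lambda-1}\,\mathrm dr.\tag{2}
$$

Thus $\phi_\lambda$ is strictly decreasing and convex. Its limit $\phi_\lambda(0)$ is $1/(\lambda+1)$ if $\lambda>-1$ and is infinite otherwise.

Write $g_\lambda:[0,\infty]\to[0,1]$ for the pseudoinverse, which inverts $\phi_\lambda$ on $[0,\phi_\lambda(0)]$ and vanishes beyond that interval. It is continuous, with $g_\lambda(0)=1$. Define

$$
C_\lambda(u_1,\dots,u_d)\equiv g_\lambda\big(\phi_\lambda(u_1)+\dots+\phi_\lambda(u_d)\big),\qquad u_1,\dots,u_d\in[0,1].
$$

When every argument except $u_j$ equals $1$, this reduces to $u_j$. Hence $C_\lambda$ is a copula if and only if it is the cumulative distribution function (CDF) of a random vector in $[0,1]^d$.

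### 2.2 Weighted branching processes

Let $(S,N)$ be a random pair with $S\in(0,\infty)$ and $N\in\{0,1,2,\dots\}$. Grow a family tree from one ancestor by giving each individual an independent copy of $(S,N)$, which specifies its *weight* and its number of children. Let $W\in(0,\infty]$ be the total weight of the tree. We use the conventions $e^{-\infty}=0$ and $0^0=1$.

**Lemma 2.1.** *For $s>0$, the number $x=\mathrm E(e^{-sW})$ satisfies $x=\mathrm E(e^{-sS}x^N)$.*

For constant weights this goes back to Good (1949) and Otter (1949), and the queueing version is that of Kendall (1951) and Takács (1955). Its short proof is included in Supplement S1.

## 3 Power-divergence copulas

### 3.1 PD copulas in all dimensions

Let $\lambda\le-1$, and put $\gamma\equiv-\lambda$ and $\theta\equiv\gamma-1\ge0$. Then (1) rearranges to

$$
\gamma\phi_\lambda(x)+1-x=\frac{x^{-\theta}-1}{\theta},\tag{3}
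$$

where the right-hand side means $-\log x$ if $\theta=0$. The right-hand side is the generator of the Clayton (1978) copula. Its inverse is

$$
L(s)\equiv(1+\theta s)^{-1/\theta}=\mathrm E(e^{-sS}),
$$

where $S$ is gamma distributed with mean $1$ and variance $\theta$. If $\theta=0$, take $S=1$ and $L(s)=e^{-s}$.

The equation $\phi_\lambda(x)=t$ therefore says that $x=L(\gamma t+1-x)$, which has the form in Lemma 2.1.

**Lemma 3.1.** *Let $\lambda\le-1$. Take $S$ as above and, given $S$, let $N$ be Poisson with mean $S$. Then $W$ is almost surely finite, and*

$$
g_\lambda(t)=\mathrm E(e^{-\gamma tW}),\qquad t\in[0,\infty].
$$

Using $\gamma W$ as a frailty gives the main theorem, in the general form due to Salazar (2026).

**Theorem 3.1.** *For every $\lambda\le-1$ and every $d\ge2$, $C_\lambda$ is a $d$-dimensional copula. Moreover, $(-1)^kg_\lambda^{(k)}(t)>0$ for all $t>0$ and $k\ge0$.*

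In queueing terms, $W$ is the busy period of a single-server queue with unit-rate Poisson arrivals and service time $S$. The two cases of Pearse and Bondell correspond to constant service ($\lambda=-1$) and exponential service ($\lambda=-2$).

### 3.2 PD copulas in a given dimension

When $\lambda>-1$, the function $g_\lambda$ vanishes from $m\equiv1/(\lambda+1)$ onwards, so it is not the Laplace transform of a probability distribution. For $\lambda<0$, Lemma 2.1 instead expresses it as a mixture of truncated powers. Write $y_+\equiv\max\{y,0\}$.

**Lemma 3.2.** *Let $-1<\lambda<0$. There is a probability distribution $(p_n)_{n\ge0}$ such that*

$$
g_\lambda(t)=\sum_{n\ge0}p_n\,(1-t/m)_+^{\,m+(m-1)n},\qquad t\ge0.\tag{4}
$$

A truncated power with exponent at least $d-1$ gives the joint survival function of $d$ Dirichlet coordinates. This fact is familiar from the work of McNeil and Nešlehová (2009), which builds on Williamson (1956). All exponents in (4) are at least $m$, so $m\ge d-1$ is sufficient for $C_\lambda$ to be a copula. The behaviour of $g_\lambda$ near $m$ shows that it is also necessary.

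**Theorem 3.2.** *Let $d\ge3$ and $\lambda\in\mathbb R$. Then $C_\lambda$ is a $d$-dimensional copula if and only if*

$$
\lambda\le\lambda_d\equiv-\frac{d-2}{d-1}.
$$

Since $\lambda_d<0$ and $\lambda_3=-1/2$, this contains Theorems 3.5 and 3.6 of Pearse and Bondell (2025), as well as their Theorem 3.7.

### 3.3 Ordering

Formula (2) also shortens the proof of one bivariate result. Pearse and Bondell (2025, Theorem 3.3) establish the following by examining six cases, whereas Supplement S3 needs one calculation.

**Proposition 3.1.** *If $\lambda<\mu$, then $C_\lambda(u_1,u_2)\ge C_\mu(u_1,u_2)$ on $[0,1]^2$.*

## 4 Computational aspects

The existence proofs are constructive, and they give an exact sampler for every admissible $\lambda$ when $d\ge3$.

* **For $\lambda\le-1$.** Grow the tree in Lemma 3.1 and record $W$. Draw independent unit exponentials $E_1,\dots,E_d$, and return $U_j=g_\lambda(E_j/(\gamma W))$.
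* **For $-1<\lambda\le\lambda_d$.** Let $G(y)=-\lambda/\{1-(\lambda+1)y\}$. Grow a forest whose number of ancestors has probability generating function (PGF) $G^m$ and whose offspring PGF is $G^{m-1}$. Its total size $K$ has distribution $(p_n)$. Draw $\mathbf D$ as in (S2) below with $a=m+(m-1)K$, and return $U_j=g_\lambda(mD_j)$.

Both offspring distributions have mean one. The samplers therefore stop almost surely, but their expected running time is infinite, and we make no claim of efficiency.

## 5 Discussion and conclusion

Up to scale, the PD generator with $\lambda<0$ is a Clayton generator minus the linear term $1-x$. For $\lambda\le-1$, subtracting this term replaces Clayton's gamma frailty by the total weight of a tree of gamma variables, which explains why the copula exists in every dimension. The parallel continues in a fixed dimension $d\ge3$. With $\theta=-\lambda-1$, the condition in Theorem 3.2 reads $\theta\ge-1/(d-1)$, which is exactly the range of the Clayton family (McNeil and Nešlehová, 2009).

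For the Danish fire insurance data, Pearse and Bondell (2025) obtained $\hat\lambda=-0.647$. This lies between $\lambda_4=-2/3$ and $\lambda_3=-1/2$, so the fitted generator yields a copula in three dimensions but not in four.

# Supplementary information

## S1 Proof of the main theorem

**Proof of Lemma 2.1.** Let $(S,N)$ be the ancestor's pair. Then $W=S+W_1+\dots+W_N$, where $W_i$ is the total weight of the subtree started by the $i$-th child. Given $(S,N)$, the $W_i$ are independent copies of $W$. Hence $\mathrm E(e^{-sW}\mid S,N)=e^{-sS}x^N$, and we take expectations. ∎

**Proof of Lemma 3.1.** Fix $0<t<\infty$, and put $x=\mathrm E(e^{-\gamma tW})\in[0,1]$. Since $\mathrm E(x^N\mid S)=e^{-S(1-x)}$, Lemma 2.1 gives

$$
x=\mathrm E\big(e^{-S(\gamma t+1-x)}\big)=L(\gamma t+1-x).
$$

Thus $x>0$ and $L^{-1}(x)=\gamma t+1-x$. By (3), this says that $\phi_\lambda(x)=t$, so $x=g_\lambda(t)$. Letting $t\downarrow0$ gives $\Pr(W<\infty)=g_\lambda(0)=1$. As $0<W<\infty$ almost surely, the formula also holds at $t=0$ and $t=\infty$. ∎

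**Proof of Theorem 3.1.** Given $W$, the function $u\mapsto e^{-\gamma W\phi_\lambda(u)}$ increases continuously from $0$ to $1$ on $[0,1]$. Let $U_1,\dots,U_d$ be conditionally independent with this CDF. By Lemma 3.1,

$$
\Pr(U_1\le u_1,\dots,U_d\le u_d)=\mathrm E\big(e^{-\gamma W\sum_j\phi_\lambda(u_j)}\big)=C_\lambda(u_1,\dots,u_d),
$$

so $C_\lambda$ is a copula. For the additional assertion, differentiating the Laplace transform gives $(-1)^kg_\lambda^{(k)}(t)=\mathrm E\{(\gamma W)^ke^{-\gamma tW}\}>0$ for $t>0$. ∎

## S2 Proofs for a given dimension

**Proof of Lemma 3.2.** Put $\gamma=-\lambda\in(0,1)$, so that $m=1/(1-\gamma)>1$, and let $G(y)=\gamma/\{1-(1-\gamma)y\}$. Every positive power of $G$ is the PGF of a negative binomial distribution. Substituting $x=w^m$ in (1) gives

$$
1-\frac{\phi_\lambda(w^m)}{m}=\frac{w-(1-\gamma)w^m}{\gamma}=\frac{w}{G(w^{m-1})},\qquad w\in[0,1].\tag{S1}
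$$

Consider the tree with unit weights and offspring PGF $G^{m-1}$, and let $H(z)=\sum_{n\ge1}\Pr(W=n)z^n$. By Lemma 2.1,

$$
H(z)=z\,G(H(z))^{m-1},\qquad 0<z<1.
$$

For $0<t<m$, put $r=1-t/m$, and define $w\in[0,1]$ by $w^{m-1}=H(r^{m-1})$. Taking $z=r^{m-1}$ in the last display gives $w=rG(w^{m-1})$. By (S1), $\phi_\lambda(w^m)=t$, and therefore

$$
g_\lambda(t)=w^m=r^m\,G\big(H(r^{m-1})\big)^m.
$$

Both $G^m$ and $H$ have non-negative coefficients, so $G(H(z))^m=\sum_{n\ge0}p_nz^n$ with $p_n\ge0$. This proves (4) for $0<t<m$. Monotone convergence as $t\downarrow0$ gives $\sum_np_n=1$, which is (4) at $t=0$. For $t\ge m$, both sides vanish. ∎

**Proof of Theorem 3.2.** *Sufficiency.* By Theorem 3.1, we may assume that $-1<\lambda\le\lambda_d$, so that $m\ge d-1$.

For $a>d-1$, let $\mathbf D$ have density proportional to $(1-\sum_jy_j)^{a-d}$ on the simplex $\{\mathbf y\in[0,\infty)^d:\sum_jy_j<1\}$. For $a=d-1$, let $\mathbf D$ be uniform on the simplex $\{\mathbf y\in[0,\infty)^d:\sum_jy_j=1\}$. In both cases, for $s_1,\dots,s_d\ge0$ with sum $\sigma$,

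$$
\Pr(D_1\ge s_1,\dots,D_d\ge s_d)=(1-\sigma)_+^a.\tag{S2}
$$

Indeed, the event is null if $\sigma\ge1$. If $\sigma<1$, the map $\mathbf y\mapsto\mathbf s+(1-\sigma)\mathbf y$ carries the simplex onto the event and multiplies mass by $(1-\sigma)^a$.

Draw $K$ from $(p_n)$, and then draw $\mathbf D$ with $a=m+(m-1)K\ge d-1$. Set $U_j=g_\lambda(mD_j)$, so that $U_j\le u_j$ exactly when $D_j\ge\phi_\lambda(u_j)/m$. By (S2) and (4), the joint CDF of $U_1,\dots,U_d$ is $C_\lambda$.

*Necessity.* Suppose that $\lambda>\lambda_d$ and that $C_\lambda$ is the joint CDF of $U_1,\dots,U_d$. Since $\lambda>-1$, the number $m=\phi_\lambda(0)$ is finite. The variables $X_j=\phi_\lambda(U_j)$ satisfy

$$
\Pr(X_1\ge t_1,\dots,X_d\ge t_d)=g_\lambda(t_1+\dots+t_d),\qquad t_1,\dots,t_d\ge0.
$$

For $0<h<m/2$ and $t\ge0$, inclusion–exclusion gives

$$
q_h(t)\equiv\Pr(X_1<h,\dots,X_{d-1}<h,\ X_d\ge t)=\sum_{k=0}^{d-1}(-1)^k\binom{d-1}{k}g_\lambda(t+kh).
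$$

The probability is non-increasing in $t$. At $t=m-h$, only the term $k=0$ survives. At $t=m/2$, the sum is a $(d-1)$-th finite difference of $g_\lambda$, which is smooth near $m/2$ by (2) and the Inverse Function Theorem. Hence

$$
g_\lambda(m-h)=q_h(m-h)\le q_h(m/2)=O(h^{d-1}),\qquad h\downarrow0.\tag{S3}
$$

Because $d\ge3$, we can choose $\mu$ with $\lambda_d<\mu<\min\{\lambda,0\}$. By (2),

$$
-\phi_\lambda'(x)\le\int_x^1r^{\mu-1}\,\mathrm dr\le\frac{x^\mu}{|\mu|}.
$$

Integrating from $0$ gives $m-\phi_\lambda(x)=O(x^{\mu+1})$. Taking $h=m-\phi_\lambda(x)$ in (S3) now yields $x=O(x^{(\mu+1)(d-1)})$ as $x\downarrow0$. This is impossible, since $(\mu+1)(d-1)>(\lambda_d+1)(d-1)=1$. ∎

## S3 Proof of the ordering

**Proof of Proposition 3.1.** We use Corollary 4.4.6 of Nelsen (2006): if two generators $\psi_1,\psi_2$ are continuously differentiable on $(0,1)$ and $\psi_1'/\psi_2'$ is non-decreasing there, then the bivariate copula generated by $\psi_1$ is pointwise at most the one generated by $\psi_2$. By (2), for $0<x<1$,

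$$
\frac{\mathrm d}{\mathrm dx}\log\{-\phi_\lambda'(x)\}=-\left\{\int_x^1(r/x)^{\lambda-1}\,\mathrm dr\right\}^{-1}.
$$

The right-hand side increases with $\lambda$, because $r/x\ge1$. Thus $\phi_\mu'/\phi_\lambda'$ is non-decreasing whenever $\lambda<\mu$, and so $C_\mu\le C_\lambda$. ∎
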